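# Randomized Work Stealing versus Sharing with General Job Sizes: Ordering and Sharp Bounds for the Mean Field Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with a backlog can push a job to an idle server (work sharing), or the idle server can pull it (work stealing). When both strategies have the same budget of probe messages, mean field analysis shows that sharing wins below a critical load and stealing wins above it.

Van Houdt showed how to compute this load numerically for phase-type job sizes. He observed that it falls as the sizes become more variable. He also stated two conjectures on its range and confirmed them for vanishing probe rates.

We give an explicit equation for the critical load of the mean field model, valid for every job size distribution with finite mean and every positive probe rate. We prove that, for a fixed mean, the critical load strictly decreases when the Laplace transform of the job size increases pointwise. This settles both conjectures and gives best possible bounds for general job sizes, for monotone hazard rates and for a given variance. For job sizes with a decreasing hazard rate we also prove that the model is the limit of the finite systems with infinite buffers.

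## I. Introduction

In randomized work stealing and sharing, servers look for transfer partners by sending probes to random targets [4]. More probes lead to more transfers, so a fair comparison gives both strategies the same mean number $r_{overall}$ of probes per server and time unit.

Minnebo and Van Houdt [2] made this comparison for large systems with exponential job sizes. They found that sharing is best exactly when the load $\lambda$ is below
$$\lambda_{exp}=\frac{\sqrt{(r_{overall}+1)(r_{overall}+5)}-(r_{overall}+1)}{2}.\tag{1}$$

Van Houdt [1, Theorems 3 and 4] proved that the mean field model has such a critical load $\lambda^*$ for every phase-type distribution. His test requires the numerical solution of a quadratic matrix equation. He conjectured that deterministic job sizes maximize $\lambda^*$, and that (1) separates the distributions with a decreasing hazard rate (DHR) from those with an increasing hazard rate (IHR). He proved both statements in the limit $r_{overall}\to0$, along with weaker hazard rate bounds for positive rates. We know of no later progress on either conjecture.

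Our contributions are listed below. Items 1) to 4) concern the mean field model with job sizes of mean one, and hold for every $r_{overall}>0$.

1. We show that $\lambda^*$ exists for every job size distribution. It solves an equation containing one integral of an elementary function of the Laplace transform $g$ of the job size (Theorem 3).
2. Our main result is that $\lambda^*$ strictly decreases when $g$ increases pointwise (Theorem 4). In particular, it decreases in the convex order.
3. We prove both conjectures of [1] (Corollaries 2 and 3). The second holds in the direction given by [1, Propositions 5 and 9], see Section VI-B.
4. We find the infimum and supremum of $\lambda^*$ over all distributions, over the DHR and IHR classes, and over all distributions with a given variance.
5. For DHR job sizes and infinite buffers, we prove that the steady state queue length distribution of the $N$-server system converges to that of the model (Theorem 2). Beyond exponential sizes [2], this was known for finite buffers and a class of Coxian DHR distributions containing the hyperexponential ones [1, Theorem 2], [3]. We do not prove this convergence outside the DHR class.

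The observation in [1] that variability favors stealing thus becomes a theorem when variability is measured by the Laplace transform. Variance is not a suitable measure: for any variance, $\lambda^*$ can be arbitrarily close to its deterministic value.

The model is an M/G/1 queue with negative customers. Related queues were studied through a Fredholm equation by Harrison and Pitel [5] and through Wiener–Hopf factorization by Bayer and Boxma [6]. The two-server queue of Boxma, Deng and Zwart [7] has the same dynamics as ours while jobs are waiting. We use the boundary value method of [8], [9]. The convergence proof builds on the DHR couplings of Bramson, Lu and Prabhakar [11] and Stolyar [12], and on Stolyar's idea of combining work conservation with a comparison to the initially empty system.

Section II defines the system and the model, Section III solves the model, and Section IV proves convergence. The strategies are compared in Section V, the bounds follow in Section VI, and Section VII concludes.

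## II. System description and strategies

We use the system of [1] without the phase-type assumption:

1. There are $N$ FCFS servers with unlimited waiting room, fed by independent Poisson streams of rate $\lambda\in(0,1)$.
2. Job sizes are independent copies of a random variable $X>0$ with mean one, cdf $H$ and Laplace transform $g(s)=E[e^{-sX}]$.
3. Probes and transfers take no time.

Under *sharing*, each server with a waiting job probes at rate $r>0$. Under *stealing*, each idle server does. The target is uniform among the $N$ servers. A waiting job moves if one of the two servers has such a job and the other is idle.

For a given $r$ the strategies generate the same process. Each ordered pair $(i,j)$ has a Poisson clock of rate $r/N$, and at its rings a waiting job of $i$, if any, moves to $j$ if $j$ is idle. The strategies differ only in the number of probes spent.

The *mean field model* is a single queue in which negative customers arrive at rate
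$$\gamma=(1-\lambda)r$$
and remove a waiting job if there is one. Jobs arrive at rate $\lambda$ while the server is busy. The arrival rate at an idle server is set so that the idle probability is $1-\lambda$. We write $\pi_\ell(\gamma)$ for the probability of $\ell$ jobs and $\pi_{2+}(\gamma)$ for the probability of at least two.

For phase-type sizes, $\pi(\gamma)$ is the queue length distribution at the unique fixed point of the mean field ODE [1, Theorem 1]. For other sizes we take this queue as the definition of the model, as [1, Conjecture 1] does for deterministic sizes.

## III. M/G/1 queue with negative customers

Delete the idle periods and let $W_t$ be the number of waiting jobs, with $W_0=0$. This process increases by one at rate $\lambda$. It jumps from $j$ to $(j-1)^+$ at rate $\gamma$, and also at the epochs of an independent renewal process with gaps distributed as $X$.

Let $\bar W_t\ge W_t$ be the same process without negative customers. The ends of the M/G/1 busy periods that make up $\bar W_t$ are regeneration points for both processes, and their mean spacing is finite. Let $W$ and $\bar W$ have the time-stationary laws. Let $V$ have the stationary law of $W_t$ just before a renewal epoch. Then
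$$\pi_\ell(\gamma)=\lambda P[W=\ell-1],\qquad \ell\ge1,\tag{2}$$
and Little's law gives the mean response time $T(\gamma)=1+E[W]$.

Let $\xi$ be the continuous time random walk that steps up at rate $\lambda$ and down at rate $\gamma$. By Loynes' time reversal [14], $W$ and $V$ are distributed as
$$\sup_{t\ge0}\,(\xi(t)-M(t)).\tag{3}$$
Here $M$ is an independent renewal counting process, stationary in the case of $W$ and ordinary (with $M(0)=0$) in the case of $V$. Put $q=P[V=0]$ and $F(z)=E[z^V]$.

**Proposition 1.** *For $|z|\le1$,*
$$(\lambda z-\gamma)E[z^W]=F(z)-(1-\lambda+\gamma),\tag{4}$$
*and*
$$\gamma\,\pi_{2+}(\gamma)=\lambda(q-1+\lambda).\tag{5}$$
*Both $V$ and $W$ are stochastically nondecreasing in $\lambda$ and nonincreasing in $\gamma$. Both $q$ and $P[W=0]$ are strictly increasing in $\gamma$.*

*Proof.* Renewal epochs occur at rate one. Equating the crossing rates between $j-1$ and $j\ge1$ gives
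$$\lambda P[W=j-1]=\gamma P[W=j]+P[V=j].$$
Summing over $j$ gives $\lambda=\gamma P[W>0]+1-q$, which is (5). Multiplying by $z^j$ before summing then gives (4).

The weak monotonicity follows from (3). For strictness, increase $\gamma$ by adding independent downward steps to $\xi$, and let $t_1$ be the first epoch of $M$. With positive probability, the only events before $t_1$ are one added step followed by one upward step. Independently, with probability $q\ge1-\lambda$, the original process $\xi-M$ stays at or below its value at $t_1$ from then on. When both events occur, the added steps lower the supremum from 1 to 0. ∎

Define
$$c=\sqrt{\lambda\gamma},\qquad s(\theta)=\lambda+\gamma-2c\cos\theta,\qquad m(s)=\frac{s}{1-g(s)},$$
and
$$\psi(\theta)=\arctan\frac{c\sin\theta}{m(s(\theta))-\lambda+c\cos\theta},\tag{6}$$
$$J_k=\frac1\pi\int_0^\pi\psi(\theta)\,\frac{2c\sin\theta}{s(\theta)^k}\,d\theta,\qquad k=1,2.\tag{7}$$
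Since $1-g(s)\le\min(1,s)$, we have $m(s)\ge(1+s)/2$. Hence
$$m(s(\theta))-\lambda+c\cos\theta\ \ge\ (1-\lambda+\gamma)/2>0.\tag{8}$$
Also $s(\theta)\ge2c(1-\cos\theta)$, so on $(0,\pi)$ the integrand of $J_1$ is positive and at most $4c/(1-\lambda+\gamma)$. It follows that $J_1$ is positive, finite and continuous in $(\lambda,\gamma)$.

**Theorem 1.** *For every job size distribution, $\lambda\in(0,1)$ and $\gamma>0$,*
$$\pi_{2+}(\gamma)=\frac\lambda\gamma\Big(\min(1,1-\lambda+\gamma)\,e^{-J_1}-1+\lambda\Big).\tag{9}$$

*Proof.* By (5) we must show that $q=\min(1,1-\lambda+\gamma)e^{-J_1}$. The left side is monotone in $\gamma$ and the right side is continuous, so we may assume $\gamma\ne\lambda$. Put
$$\kappa=\sqrt{\gamma/\lambda},\qquad \sigma(z)=\lambda(1-z)+\gamma(1-1/z)=(z-1)(\gamma/z-\lambda).$$
Then $\sigma(\kappa e^{i\theta})=s(\theta)>0$.

The series $F$ converges in a neighborhood of the disc $|z|\le\kappa$. This is clear if $\kappa<1$. If $\kappa>1$, then (3) gives $P[V\ge j]\le P[\sup_t\xi(t)\ge j]=\kappa^{-2j}$.

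Fix $z=\kappa e^{i\theta}$, write $s=s(\theta)$, and let
$$\varphi(j)=\operatorname{Im}\frac{z^{j+1}}{z-1},\qquad j\ge-1.$$
As $\varphi(0)-\varphi(-1)=\operatorname{Im}1=0$, we have $\varphi((j-1)^+)=\varphi(j-1)$ for $j\ge0$. Since $\sigma(z)=s$ is real, it follows that for all $j\ge0$,
$$\lambda\big(\varphi(j+1)-\varphi(j)\big)+\gamma\big(\varphi((j-1)^+)-\varphi(j)\big)=-s\varphi(j).$$
So an M/M/1 queue $Q_t$ with rates $\lambda$ and $\gamma$ satisfies $E[\varphi(Q_t)\mid Q_0=j]=e^{-st}\varphi(j)$. Dynkin's formula applies here because $\varphi$ grows at most geometrically and $Q_t-Q_0$ is bounded above by a Poisson process.

Between two renewal epochs, $W_t$ is such a queue, started from $(V-1)^+$ and run for an independent time $X$. Stationarity therefore gives
$$E[\varphi(V)]=g(s)\,E[\varphi(V-1)],$$
where both sides converge absolutely. In other words, $F(z)(z-g(s))/(z-1)$ is real. Moreover,
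$$m(s)\,\frac{z-g(s)}{z-1}=m(s)+\frac{s}{z-1}=m(s)-\lambda+\frac\gamma z .$$
We conclude that
$$K(z):=F(z)\big(m(\sigma(z))-\lambda+\gamma/z\big)\ \text{ is real for } |z|=\kappa.\tag{10}$$
On this circle $\gamma/z=ce^{-i\theta}$. By (8) the second factor of $K$ is nonzero with argument $-\psi(\theta)$, so $F(\kappa e^{i\theta})e^{-i\psi(\theta)}$ is real.

The function $\psi$ is smooth, odd and $2\pi$-periodic. Hence $\psi(\theta)=\sum_{n\ge1}b_n\sin n\theta$ with $\sum|b_n|<\infty$. Let $\Omega(z)=\sum_{n\ge1}b_n(z/\kappa)^n$. Then $Fe^{-\Omega}$ is analytic in the open disc, continuous on its closure and real on its boundary. Its imaginary part vanishes by the maximum principle, so it is the constant $F(0)=q$.

Now substitute $b_n=\frac2\pi\int_0^\pi\psi(\theta)\sin n\theta\,d\theta$ and use $\sum_{n\ge1} x^n\sin n\theta=\sin\theta/(x+1/x-2\cos\theta)$. For $0<|z|<\kappa$ this yields
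$$F(z)=q\exp\left(\frac1\pi\int_0^\pi\psi(\theta)\,\frac{2c\sin\theta}{s(\theta)-\sigma(z)}\,d\theta\right).\tag{11}$$
The point $z_0=\min(1,\gamma/\lambda)$ lies in this range and $\sigma(z_0)=0$, so $F(z_0)=qe^{J_1}$. If $\gamma>\lambda$, then $F(z_0)=1$. If $\gamma<\lambda$, then (4) gives $F(z_0)=1-\lambda+\gamma$. ∎

The same argument gives a Pollaczek–Khinchin type formula.

**Proposition 2.** *Let $E[X^2]<\infty$ and $d=\lambda-\gamma\neq0$. Then*
$$T(\gamma)=\begin{cases}1+\dfrac{\lambda}{\gamma-\lambda}-J_2,&\gamma>\lambda,\\[3mm] 1+\dfrac{\gamma+d^2E[X^2]/2}{d(1-d)}-J_2,&\gamma<\lambda.\end{cases}\tag{12}$$

*Proof.* Differentiating (4) at $z=1$ gives $E[V]=\lambda+dE[W]$. If $\gamma>\lambda$, then (11) gives $E[V]=\sigma'(1)J_2=-dJ_2$, which proves the first case.

Let $\gamma<\lambda$ and $\tilde z=\gamma/(\lambda z)$, so that $\sigma(\tilde z)=\sigma(z)$. On the annulus $\gamma/\lambda<|z|<1$ we have $\operatorname{Re}\sigma(z)\ge\sigma(|z|)>0$, so $K$ is analytic there. On the circle $|z|=\kappa$ we have $\tilde z=\bar z$, and (10) gives $K(z)=K(\tilde z)$. This identity extends to the annulus. Thus, for $\kappa<z<1$,
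$$F(z)=F(\tilde z)\,\frac{m(\sigma(z))-\lambda+\lambda z}{m(\sigma(z))-\lambda+\gamma/z}.$$
Put $z=1-\varepsilon$. Up to terms $o(\varepsilon)$ we have $\sigma(z)=d\varepsilon$ and $m(\sigma(z))=1+d\varepsilon E[X^2]/2$, while (11) gives $F(\tilde z)=(1-d)(1+dJ_2\varepsilon)$. Comparing first order terms,
$$E[V]=\lambda-dJ_2+\frac{\gamma+d^2E[X^2]/2}{1-d}.$$
This proves the second case. ∎

### A. Special cases

*a) Exponential job sizes.* Here $m(s)=1+s$ and $\Omega(z)=-\log(1-\lambda z/(1+\gamma))$. Formula (9) reduces to $\pi_{2+}=\lambda^2/(1+\gamma)$, as found in [2].

*b) Small probe rates.* As $\gamma\to0$ we have $J_1=\gamma/(m(\lambda)-\lambda)+o(\gamma)$. Hence (9) tends to the M/G/1 value $1-(1-\lambda)/g(\lambda)$ of [1, Proposition 7].

*c) Erlang job sizes.* Take five phases and $\lambda=1/2$, and evaluate $J_2$ by the trapezoidal rule with eight subintervals. Then (12) gives $1.52764$ for $r=1/5$ and $1.15145$ for $r=5$. The matrix analytic values in [1, Table I] are $1.5276$ and $1.1514$.

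## IV. Model validation

We call $X$ DHR if it has a density whose hazard rate $h$ is nonincreasing on $(0,\infty)$. Start the $N$-server system empty. Let $L_N(t)$ be the queue length of server 1 and $I_N(t)$ the fraction of idle servers.

**Theorem 2.** *Let $X$ be DHR. As $t\to\infty$, the law of $L_N(t)$ converges to a distribution $\pi^{(N)}(\gamma)$ with $\pi^{(N)}_0=1-\lambda$. As $N\to\infty$, $\pi^{(N)}_\ell(\gamma)\to\pi_\ell(\gamma)$ for every $\ell$. If $E[X^2]<\infty$, the mean response time $\lambda^{-1}\sum_\ell\ell\pi^{(N)}_\ell(\gamma)$ converges to $T(\gamma)$. The limits in $N$ are uniform over bounded sets of probe rates.*

*Proof.* No decision depends on the size of a waiting job. We may therefore draw each size when service starts, from a sequence attached to the server.

*Step 1: monotonicity in time.* Describe a server by its queue length and elapsed service time, with $(0,0)$ for an idle server. Order system states componentwise. Give two ordered systems the same arrivals and pair clocks. If a server is busy in both, with elapsed times $a\le a'$, let it complete in both at rate $h(a')$ and in the lower system alone at rate $h(a)-h(a')$.

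Arrivals, completions and joint transfers preserve the order. If a transfer from $i$ to $j$ occurs only in the lower system, then $j$ is busy in the upper one. If it occurs only in the upper system, then $i$ holds at most one job in the lower one. The order is preserved in both cases.

The empty state is the smallest state. Hence $L_N(t)$ is stochastically nondecreasing in $t$ and $I_N(t)$ is stochastically nonincreasing.

*Step 2: a coupling for server 1.* Use a clock that runs only while server 1 is busy, and let $B(t)\le t$ be its reading at time $t$. On this clock, the completions at server 1 form a renewal process and its external arrivals form an independent Poisson process.

Generate its outgoing transfers from a further Poisson process of rate $r$ with uniform marks in $[0,1]$. A point removes a waiting job, if there is one, when its mark is below the current value of $I_N$. Let $W^{(N)}_u$ be the number of waiting jobs at clock reading $u$. Using instead the points with marks below $1-\lambda$ gives the process $W_u$ of Section III. Using no points gives $\bar W_u$, which dominates both.

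*Step 3: the mean idle fraction.* By work conservation, the expected unfinished work per server at time $t$ equals
$$\int_0^t\big(E[I_N(u)]-(1-\lambda)\big)\,du.$$
This quantity is nonnegative. By Step 2 it is at most $t\varepsilon(t):=E[\sup_{u\le t}\bar W_u+G_t]$, where $G_t$ is the longest renewal gap that starts in $[0,t]$. The function $\varepsilon$ does not depend on $N$ or $r$.

Both terms in this expectation are almost surely $o(t)$ by the strong law. They are bounded by the number of arrivals in $[0,t]$ and by the first renewal epoch after $t$, respectively. Divided by $t$, these bounds converge in $L^1$. Hence $\varepsilon(t)\to0$. The integrand above is nonincreasing, so for all $t>0$,
$$0\le E[I_N(t)]-(1-\lambda)\le\varepsilon(t).\tag{13}$$
In particular, $P[L_N(t)=0]\to1-\lambda$ and $E[B(t)]/t\to\lambda$.

*Step 4: concentration.* The Efron–Stein inequality [15] bounds the variance of a function of independent inputs by half the sum of the expected squared changes caused by resampling one input. We take one input for each server (its arrivals and service times) and one for each pair clock.

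A change can spread between two servers only when one of their two clocks rings. As in the interaction graph method of [13], the number of servers reached from one server by time $t$ is dominated by a Yule process $Y_t$ of rate $2r$, for which $E[Y_t^2]\le2e^{4rt}$.

Resampling a pair clock has no effect unless one of its two versions rings by time $t$. This has probability at most $2rt/N$. The change then spreads from two servers through the other clocks, which are independent of this event. Therefore
$$\operatorname{Var}(NI_N(t))\le\frac12\Big(N+N^2\cdot\frac{2rt}{N}\cdot4\Big)E[Y_t^2]\le N(1+8rt)e^{4rt}.\tag{14}$$
For $t\ge t_0$, Step 1 and (13) give
$$\begin{aligned}E|I_N(t)-(1-\lambda)|&\le2E\big[(I_N(t)-(1-\lambda))^+\big]\\&\le2E\big[(I_N(t_0)-(1-\lambda))^+\big]\le2\varepsilon(t_0)+2\sqrt{\operatorname{Var}I_N(t_0)}.\end{aligned}$$
Let $N\to\infty$ and then $t_0\to\infty$. By (14),
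$$\delta_N:=\limsup_{t\to\infty}E|I_N(t)-(1-\lambda)|\longrightarrow0,$$
uniformly for bounded $r$.

*Step 5: the queue length.* For $j\ge0$,
$$\frac1t\int_0^tP[L_N(u)>j]\,du=\frac1tE\int_0^{B(t)}1[W^{(N)}_u\ge j]\,du.\tag{15}$$
By Step 1 the left side tends to $\lim_tP[L_N(t)>j]$. If $W^{(N)}_u$ is replaced by $W_u$, the right side tends to $\lambda P[W\ge j]$. Indeed, $E[B(t)]/t\to\lambda$, and regeneration gives
$$\frac1t\sup_{x\le t}\Big|\int_0^x\big(1[W_u\ge j]-P[W\ge j]\big)du\Big|\to0$$
almost surely and boundedly. The same argument for $\bar W_u$ gives
$$\lim_tP[L_N(t)>j]\le\lambda P[\bar W\ge j].\tag{16}$$
So $\pi^{(N)}$ exists and is a probability distribution.

Call a marked point *bad* if its mark lies between $I_N$ and $1-\lambda$. The expected number of bad points by time $t$ is at most $r\int_0^tE|I_N(u)-(1-\lambda)|\,du$.

Fix $x>0$. If $W^{(N)}_u\ne W_u$, then either $[u-x,u]$ contains a bad point or $\bar W$ is positive throughout this interval. Let $\eta(x)$ be the long-run fraction of readings $u$ of the second kind. It tends to zero as $x\to\infty$, because the regeneration cycles have finite mean. From (15),
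$$\Big|\sum_{\ell>j}\pi^{(N)}_\ell-\lambda P[W\ge j]\Big|\le xr\delta_N+\eta(x).$$
Letting $N\to\infty$ and then $x\to\infty$ proves convergence of the distributions. If $E[X^2]<\infty$, then $E[\bar W]<\infty$ by the Pollaczek–Khinchin formula, and (16) gives convergence of the means. All bounds are uniform for bounded $r$. ∎

## V. Stealing versus Sharing

Fix $r_{overall}>0$. We match the probe rates as in [1]. Stealing spends $(1-\lambda)r$ probes per time unit, so it operates at $\gamma_{steal}=r_{overall}$. Sharing spends $r\pi_{2+}$, so it operates at the solution $\gamma_{share}$ of
$$\gamma\,\pi_{2+}(\gamma)=(1-\lambda)\,r_{overall}.\tag{17}$$
By Proposition 1 and Theorem 1, the left side is continuous and strictly increasing in $\gamma$, and it vanishes as $\gamma\to0$. If (17) has no solution, sharing can afford every rate and we set $\gamma_{share}=\infty$.

We call a strategy *best* if it attains the strictly larger $\gamma$. By Proposition 1 it then has the stochastically smaller queue length. If $E[X^2]<\infty$, being best is equivalent to having the strictly lower mean response time.

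**Theorem 3.** *For every job size distribution and $r_{overall}>0$, the equation*
$$J_1=\log\frac{\lambda\,\min(1,1-\lambda+\gamma)}{(1-\lambda)(\lambda+\gamma)},\qquad\gamma=r_{overall},\tag{18}$$
*has a unique solution $\lambda=\lambda^*$ in $(0,1)$. In the mean field model, sharing is best if and only if $\lambda<\lambda^*$, and stealing is best if and only if $\lambda>\lambda^*$.*

*Proof.* Let $\Delta(\lambda)=\pi_{2+}(r_{overall})-(1-\lambda)$. The left side of (17) is strictly increasing, so $\gamma_{steal}-\gamma_{share}$ has the sign of $\Delta(\lambda)$.

By (2), Proposition 1 and Theorem 1, $\pi_{2+}(r_{overall})$ is positive, at most $\lambda$, and continuous and nondecreasing in $\lambda$. Thus $\Delta$ is continuous and strictly increasing, negative for $\lambda<1/2$ and positive near one. Finally, (9) shows that $\Delta(\lambda)=0$ is equivalent to (18). ∎

We write $\lambda^*[g]$ to show the dependence on the job sizes.

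**Theorem 4.** *Let two different job size distributions with mean one have Laplace transforms satisfying $g_1(s)\le g_2(s)$ for all $s>0$. Then $\pi_{2+}(\gamma)$ is strictly larger under $g_2$, for all $\lambda\in(0,1)$ and $\gamma>0$. Moreover,*
$$\lambda^*[g_2]<\lambda^*[g_1]\qquad\text{for every } r_{overall}>0.$$

*Proof.* The transforms are different analytic functions, so they agree only at isolated points of $(0,\infty)$. At all other points, replacing $g_1$ by $g_2$ strictly increases $m(s)$. By (6) and (8), this strictly decreases $\psi$ almost everywhere on $(0,\pi)$. Hence $J_1$ strictly decreases and (9) strictly increases. The increasing function $\Delta$ is therefore larger under $g_2$ at every $\lambda$, so its zero is smaller. ∎

*Remark.* The hypothesis holds whenever the second distribution is larger in the convex order, because $e^{-sx}$ is convex in $x$. By (5), more variability also lowers the fraction $1-q$ of completions that find a job waiting, although it raises the fraction of time that a job waits. Whitt [10] found a similar reversal for the delay probability in queues with hyperexponential interarrival times.

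For DHR job sizes the comparison carries over to finite systems.

**Corollary 1.** *Let $X$ be DHR with $E[X^2]<\infty$, and let stealing use the overall probe rate $r_{overall}$.*

1. *If $\lambda<\lambda^*$, there is a rate $r$ at which, for all large $N$, sharing uses fewer probes and has a lower mean response time than stealing.*
2. *If $\lambda>\lambda^*$ and $r_{max}<\infty$, then for all large $N$, sharing has a higher mean response time than stealing at every $r\le r_{max}$ that respects the budget $r_{overall}$.*

*Proof.* Since $\pi^{(N)}_0=1-\lambda$, stealing operates at $\gamma_{steal}$ for every $N$. Choose $\gamma'$ strictly between $\gamma_{steal}$ and $\gamma_{share}$. For the first claim, apply Theorem 2 at $\gamma'$ and $\gamma_{steal}$.

For the second claim, uniform convergence shows that for large $N$ all rates $r\le r_{max}$ with $\gamma\ge\gamma'$ exceed the budget. The remaining rates give a mean response time of at least $T(\gamma')-o(1)$, and $T(\gamma')>T(\gamma_{steal})$. ∎

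## VI. Bounds

All bounds in this section concern the mean field model with a fixed $\gamma=r_{overall}>0$. To show that they are best possible we need a continuity property.

**Proposition 3.** *Let job size transforms $g_n$ converge pointwise to the Laplace transform $g_\infty$ of a distribution on $[0,\infty)$, which may have an atom at zero. Then (18) for $g_\infty$, with $\psi=0$ if $g_\infty\equiv1$, has a unique solution $\lambda^*[g_\infty]$ in $(0,1)$. Moreover, $\lambda^*[g_n]\to\lambda^*[g_\infty]$.*

*Proof.* The bound on the integrand of $J_1$ does not depend on $g$. So (9) for $g_n$ converges at every $\lambda$ to (9) for $g_\infty$, and the latter is continuous in $\lambda$. As a limit, it is nondecreasing and at most $\lambda$. It is also at least the positive value for deterministic sizes, since $g_n(s)\ge e^{-s}$ by Jensen's inequality.

As in Theorem 3, the limiting function $\Delta$ is then strictly increasing with a unique zero. Pointwise convergence on both sides of this zero proves the claim. ∎

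### A. General bounds

Let $\nu$ be the solution of (18) for $g(s)=e^{-s}$, and let
$$\lambda_{min}=\tfrac12\max\Big(1,\sqrt{r_{overall}(r_{overall}+4)}-r_{overall}\Big).$$

**Corollary 2 (General bounds).** *Every job size distribution satisfies*
$$\lambda_{min}<\lambda^*\le\nu,$$
*with equality only for deterministic sizes. Neither bound can be improved, even among phase-type distributions.*

*Proof.* Jensen's inequality gives $g(s)\ge e^{-s}$, so the upper bound follows from Theorem 4. Since $J_1>0$, formula (9) gives $\pi_{2+}<\min(\lambda,\lambda^2/\gamma)$. The right side equals $1-\lambda$ at $\lambda=\lambda_{min}$, which proves the lower bound and shows that $\lambda^*[1]=\lambda_{min}$.

Erlang transforms converge to $e^{-s}$ as the number of phases grows. For the lower bound, mix exponentials with means $\varepsilon$ and $(1-\varepsilon+\varepsilon^2)/\varepsilon$, using weights $1-\varepsilon$ and $\varepsilon$. The mixture has mean one, and its transform tends to 1 as $\varepsilon\to0$. Apply Proposition 3 to both sequences. ∎

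The upper bound proves [1, Conjecture 1]. The non-strict lower bound is [1, Corollary 2], where its tightness was illustrated numerically.

### B. Monotone hazard rate bounds

**Corollary 3 (DHR/IHR bounds).** *DHR job sizes satisfy $\lambda_{min}<\lambda^*\le\lambda_{exp}$, and IHR job sizes satisfy $\lambda_{exp}\le\lambda^*\le\nu$. In either class, $\lambda^*=\lambda_{exp}$ only for exponential sizes. All four bounds are best possible.*

*Proof.* We recall a standard comparison, see for instance [16]. For IHR sizes, $\log(1-H)$ is concave. Hence $1-H(x)-e^{-x}$ changes sign at most once, from positive to negative. Its integral is zero because both means equal one. As $e^{-sx}$ decreases in $x$,
$$\frac1s\Big(\frac1{1+s}-g(s)\Big)=\int_0^\infty e^{-sx}\big(1-H(x)-e^{-x}\big)\,dx\ \ge\ 0.$$
For DHR sizes the signs are reversed. Theorem 4 now gives the comparisons with $\lambda_{exp}$.

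The exponential distribution lies in both classes. The Erlang and hyperexponential sequences in Corollary 2 are IHR and DHR, respectively, so the outer bounds are best possible too. ∎

Thus (1) is a stealing bound for DHR sizes and a sharing bound for IHR sizes. This is [1, Conjecture 2] in the direction supported by Propositions 5 and 9 of that paper. The printed conjecture interchanges the words "sharing" and "stealing", and Corollary 3 rules out that literal reading.

### C. Bounds for a given variance

**Corollary 4 (Two-moment bounds).** *Let $0<v<\infty$ and*
$$g_v(s)=\frac{v+e^{-(1+v)s}}{1+v}.$$
*Over all job size distributions with mean one and variance $v$, the infimum of $\lambda^*$ is $\lambda^*[g_v]$ and the supremum is $\nu$.*

*Proof.* For $0<t<1$, let $X$ equal $1-t$ with probability $v/(v+t^2)$ and $1+v/t$ otherwise. It has mean one and variance $v$. Its transform tends to $e^{-s}$ as $t\to0$ and to $g_v$ as $t\to1$. By Proposition 3, $\lambda^*[g_v]$ is well defined and both values are approached.

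The upper bound is Corollary 2. For the lower bound, note that $(1-e^{-sx})/x$ is convex in $x$. Apply Jensen's inequality under the size-biased law $x\,H(dx)$, whose mean is $1+v$. This gives the known bound $g\le g_v$ of [17]. Since (9) is monotone in $g$, we obtain $\lambda^*[g]\ge\lambda^*[g_v]$. ∎

A small variance therefore guarantees a critical load close to $\nu$. A large variance, on its own, does not guarantee any fixed reduction below $\nu$.

## VII. Conclusions and future work

In the mean field model, the boundary between sharing and stealing is given by (18) for every job size distribution. It moves in favor of stealing whenever the Laplace transform of the job size increases. This ordering gives the sharp general, hazard rate and two-moment bounds. For DHR job sizes with finite variance, the boundary also applies to large finite systems, in the sense of Corollary 1.

Convergence of the finite systems outside the DHR class remains open. In Theorem 2 the hazard rate is used only for the monotonicity in Step 1. The missing ingredient is a proof, without monotonicity, that the fraction of idle servers concentrates in steady state.
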